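\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}[section]
\newcommand{\EP}{\mathrm{EP}}
\newcommand{\ip}[3]{\langle #1,#2\rangle_{#3}}

\title{Proximal Points for Pseudomonotone Equilibrium Problems on Hadamard Spaces, without Compactness or Weak Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we prove that the proximal point algorithm for a solvable pseudomonotone equilibrium problem is well defined on every Hadamard space, for all positive parameters $\lambda_k$. If $\sum\lambda_k^{-2}=\infty$, it converges to a solution on Hadamard manifolds of arbitrary curvature. Without local compactness, and under a condition weaker than undermonotonicity, we show that the asymptotic center of the iterates is a solution. No weak continuity is assumed, and it can happen that no weak cluster point of the iterates is a solution. We also solve a problem of Khatibzadeh and Mohebbi on the resolvent of an undermonotone bifunction.
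\end{abstract}

\section{Introduction}

Given a closed convex set $\Omega$ and a bifunction $F$, the equilibrium problem EP asks for $x^*\in\Omega$ with $F(x^*,y)\ge0$ for all $y\in\Omega$. Minimization problems, Nash games and variational inequalities all have this form; see Blum and Oettli~\cite{BO}. The proximal point algorithm replaces EP by a sequence of regularized problems with parameters $\lambda_k>0$. When $F$ is only pseudomonotone, two questions arise: whether the regularized problems have solutions, and whether the iterates lead to a solution of EP.

In Hilbert spaces, Iusem and Sosa~\cite{IS} answered the first question for $\theta$-undermonotone bifunctions with $\lambda_k>\theta$, and the second when, in addition, $F(\cdot,y)$ is weakly upper semicontinuous. Colao et al.~\cite{CLMM} formulated the iteration on Hadamard manifolds. Bento, Cruz Neto, Soares and Soubeyran~\cite[Theorem 4.2]{BCSS} proved its convergence for pseudomonotone, $\theta$-undermonotone bifunctions and bounded parameters $\lambda_k>\theta$, on finite dimensional Hadamard manifolds of zero curvature. The restriction on the curvature comes from the regularization term, which is in general not convex. Li et al.~\cite{LWLY} removed it for monotone bifunctions. Other regularizations on curved manifolds were proposed by Bento et al.~\cite{BCSS2,BCM} and by Sharma and Reich~\cite{SR}.

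Less is known on general Hadamard spaces, which need be neither flat nor locally compact. For monotone bifunctions, the resolvent was constructed by Kimura and Kishi~\cite{KK} under the convex hull finite property, and by Kumam and Chaipunya~\cite{KC} without it. Khatibzadeh and Mohebbi~\cite{KM} extended the weak convergence theorem of~\cite{IS}, but obtained existence of the iterates only in special cases. They left the general undermonotone case as an open problem~\cite[Problem 3.11]{KM}. Recently, Despr\'es and Pischke~\cite{DP} proved strong convergence for pseudomonotone bifunctions that are strongly quasiconvex in the second variable, a class in which the solution is unique.

We improve \cite[Theorem 4.2]{BCSS} as follows. The space is any Hadamard space, and $F$ satisfies the standing assumptions of~\cite{BCSS}, in which semicontinuity refers to the metric topology.
\begin{itemize}
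\item[i)] If $F$ is pseudomonotone and EP is solvable, the regularized problem is solvable for \emph{every} $\lambda>0$. Neither undermonotonicity nor compactness nor weak continuity is required. Separately, we answer \cite[Problem 3.11]{KM} affirmatively (Theorem~\ref{t:res}).
\item[ii)] If moreover $\sum\lambda_k^{-2}=\infty$ and $\Omega$ is locally compact, the iterates converge to a solution (Theorem~\ref{t:main}(i)). This covers every Hadamard manifold, and the condition on $\{\lambda_k\}$ is optimal.
\item[iii)] If local compactness is replaced by Assumption~\ref{a:sub}, which every undermonotone bifunction satisfies, then the asymptotic center of the iterates is a solution. The circumcenters of the tails of the sequence converge strongly to it (Theorem~\ref{t:main}(ii)).
\end{itemize}
Once the iterates exist, item ii) follows from the usual Fej\'er argument. The main work lies in i) and iii), which to our knowledge are new even in Hilbert spaces. Asymptotic centers were introduced by Edelstein~\cite{E} to locate fixed points of nonexpansive maps, but our resolvents need not be nonexpansive. Nor can iii) be proved through weak cluster points: in Example~\ref{ex:main}, every hypothesis of \cite[Theorem 4.2]{BCSS} holds except finite dimension, and no weak cluster point of the iterates solves EP.

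The paper is arranged in the following way. Section 2 collects facts on Hadamard spaces. Section 3 introduces EP and recalls its solvability on bounded sets. Section 4 contains the existence of the iterates, the convergence analysis and a bound for finite termination. Section 5 reads the results in the language of traps used in~\cite{BCSS}, and Section 6 concludes.

\section{Preliminary}
\subsection{Geometry of Hadamard Spaces}

The standard facts quoted in this section can be found in Bridson and Haefliger~\cite{BH}, Ba\v{c}\'ak~\cite{B} and Sturm~\cite{St}.

A \emph{Hadamard space} is a complete metric space $(M,d)$ in which any two points are joined by a unique geodesic and
\begin{equation}\label{cat}
d^2(v,(1-t)x\oplus ty)\le(1-t)d^2(v,x)+td^2(v,y)-t(1-t)d^2(x,y)
\end{equation}
for all $v,x,y\in M$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point of the geodesic from $x$ to $y$ at distance $td(x,y)$ from $x$. Hadamard manifolds and Hilbert spaces are examples. In a Hadamard space,
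\begin{gather}
d((1-t)x\oplus ty,(1-t)x'\oplus ty')\le(1-t)d(x,x')+td(y,y'),\label{conv}\\
d^2(x,y')+d^2(x',y)\le d^2(x,y)+d^2(x',y')+2d(x,x')d(y,y').\label{quad}
\end{gather}
We use the quasilinearization of Berg and Nikolaev~\cite{BN} in the form
\[
\ip{x}{y}{z}:=\tfrac12\left[d^2(z,x)+d^2(z,y)-d^2(x,y)\right].
\]
It is symmetric in $x,y$, and equals $\langle x-z,y-z\rangle$ in a Hilbert space.

\begin{lemma}\label{l:ip}
Let $x,y,z\in M$ and $t\in[0,1]$.
\begin{itemize}
\item[\rm(a)] The function $\ip{x}{\cdot}{z}$ is $d(x,z)$-Lipschitz and vanishes at $z$.
\item[\rm(b)] $\ip{x}{(1-t)z\oplus ty}{z}\ge t\ip{x}{y}{z}$.
\item[\rm(c)] On a Hadamard manifold, $\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle\ge\ip{x}{y}{z}$.
\end{itemize}
\end{lemma}
\begin{proof}
Item (a) follows from \eqref{quad}. For (b), bound $d^2(x,(1-t)z\oplus ty)$ by \eqref{cat}; see also \cite[Lemma 2.3]{KC}. Item (c) is the law of cosines in nonpositive curvature.
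\end{proof}

{\it Throughout, $M$ is a Hadamard space and $\Omega\subset M$ is nonempty, closed and convex.} We write $\Omega(x,r):=\{y\in\Omega:d(x,y)\le r\}$. These sets are closed and convex. If $\Omega$ is locally compact, they are compact by the Hopf--Rinow theorem.

\subsection{Convexity}

Convexity of sets and functions is understood along geodesics. We need the following facts.
\begin{itemize}
\item[(C1)] The nearest point projection $P_K$ onto a nonempty closed convex set $K$ is single valued and nonexpansive.
\item[(C2)] A family of bounded closed convex sets with the finite intersection property has a common point.
\item[(C3)] Let $y_1,\dots,y_m$ lie in a closed convex set $K$, and let $\alpha$ belong to the standard simplex $\Delta_m\subset\mathbb R^m$. The function $\sum_i\alpha_id^2(\cdot,y_i)$ has a unique minimizer $b(\alpha)$, the \emph{barycenter}. It lies in $K$, depends continuously on $\alpha$, and satisfies
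\[
\sum_i\alpha_id^2(x,y_i)\ge d^2(x,b(\alpha))+\sum_i\alpha_id^2(b(\alpha),y_i),\qquad f(b(\alpha))\le\sum_i\alpha_if(y_i)
\]
for every $x\in M$ and every convex lower semicontinuous $f:K\to\mathbb R$.
\item[(C4)] If $f:\Omega\to\mathbb R$ is convex and lower semicontinuous and $x\in\Omega$, there is $\varepsilon>0$ with $f\ge f(x)-1-d(x,\cdot)/\varepsilon$ on $\Omega$. Indeed, choose $\varepsilon$ with $f\ge f(x)-1$ on $\Omega(x,\varepsilon)$ and use convexity along the geodesics from $x$.
\end{itemize}

For a bounded sequence $\{x^k\}\subset\Omega$ and $y\in M$, put
\[
\varphi_k(y):=\sup_{j\ge k}d^2(x^j,y),\qquad\varphi(y):=\limsup_{j\to\infty}d^2(x^j,y).
\]
These functions are continuous and inherit the strong convexity \eqref{cat}. Hence they have unique minimizers: the \emph{circumcenter} $c_k$ of the tail $\{x^j:j\ge k\}$, and the \emph{asymptotic center} $c$ of the sequence. Both lie in $\Omega$ by (C1), and
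\begin{equation}\label{growth}
\varphi_k(y)\ge\varphi_k(c_k)+d^2(y,c_k),\qquad\varphi(y)\ge\varphi(c)+d^2(y,c),\qquad y\in M.
\end{equation}
Since $\varphi_k(c_k)\ge\varphi(c_k)\ge\varphi(c)$, we get, as in~\cite{E},
\begin{equation}\label{circum}
d^2(c_k,c)\le\varphi_k(c)-\varphi(c)\longrightarrow0.
\end{equation}
A bounded sequence converges \emph{weakly} to $x$ if $x$ is the asymptotic center of each of its subsequences. In Hilbert spaces this is the usual notion.

\section{Equilibrium Problem}

The results of this section are essentially known; see \cite[Sections 1 and 2]{KM} and \cite[Sections 3 and 4]{KC}. We give short proofs, since the barycentric form of the KKM lemma is needed again in Section~4.

As in~\cite{BCSS}, the bifunction $F:\Omega\times\Omega\to\mathbb R$ always satisfies:
\begin{itemize}
\item[$\mathcal H1$)] $F$ vanishes on the diagonal;
\item[$\mathcal H2$)] each $F(x,\cdot)$ is convex and lower semicontinuous;
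\item[$\mathcal H3$)] each $F(\cdot,y)$ is upper semicontinuous in the metric topology.
\end{itemize}
For a closed convex set $K\subset\Omega$, let $\EP(F,K):=\{x\in K:F(x,y)\ge0\ \ \forall y\in K\}$. We write
\[
S:=\EP(F,\Omega),\qquad S^*:=\{x\in\Omega:F(y,x)\le0\ \ \forall y\in\Omega\}.
\]

\begin{definition}
$F$ is \emph{pseudomonotone} if $F(x,y)\ge0$ implies $F(y,x)\le0$; equivalently, if $F(x,y)>0$ implies $F(y,x)<0$. For $\theta\ge0$, it is \emph{$\theta$-undermonotone} if $F(x,y)+F(y,x)\le\theta d^2(x,y)$ for all $x,y\in\Omega$. It is \emph{monotone} if this holds with $\theta=0$.
\end{definition}

\begin{lemma}\label{l:minty}
The set $S^*$ is closed, convex and contained in $S$. If $F$ is pseudomonotone, then $S=S^*$.
\end{lemma}
\begin{proof}
Let $x\in S^*$, $y\in\Omega$ and $y_t=(1-t)x\oplus ty$ with $0<t<1$. Then
\[
0=F(y_t,y_t)\le(1-t)F(y_t,x)+tF(y_t,y)\le tF(y_t,y).
\]
So $F(y_t,y)\ge0$, and $\mathcal H3$ gives $F(x,y)\ge0$. The other claims follow from $\mathcal H2$ and the definitions.
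\end{proof}

\begin{proposition}\label{p:kkm}
Let $K$ be nonempty, closed and convex, and let $H(y)\subset K$ be closed for each $y\in K$. Suppose that, for all $y_1,\dots,y_m\in K$ and $\alpha\in\Delta_m$, there is $i$ with $\alpha_i>0$ and $b(\alpha)\in H(y_i)$. If $K$ is compact, or if every $H(y)$ is bounded and convex, then $\bigcap_{y\in K}H(y)\ne\emptyset$.
\end{proposition}
\begin{proof}
The closed sets $b^{-1}(H(y_i))\subset\Delta_m$ satisfy the hypothesis of the classical Knaster--Kuratowski--Mazurkiewicz lemma, so they have a common point. Thus the sets $H(y)$ have the finite intersection property. Now use compactness or (C2).
\end{proof}

\begin{theorem}\label{t:exist}
Let $K\subset\Omega$ be nonempty, bounded, closed and convex. If $K$ is compact or $F$ is pseudomonotone, then $\EP(F,K)\ne\emptyset$.
\end{theorem}
\begin{proof}
With $b=b(\alpha)$, (C3) gives $0=F(b,b)\le\sum_i\alpha_iF(b,y_i)$. Hence $F(b,y_i)\ge0$ for some $i$ with $\alpha_i>0$. If $K$ is compact, apply Proposition~\ref{p:kkm} to $H(y)=\{x\in K:F(x,y)\ge0\}$. If $F$ is pseudomonotone, apply it to $H(y)=\{x\in K:F(y,x)\le0\}$, and then use Lemma~\ref{l:minty} on $K$.
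\end{proof}

\section{Proximal Point for Equilibrium Problem}

For $\lambda>0$ and $x\in M$, the \emph{resolvent} of $F$ is the set
\begin{equation}\label{res}
J_\lambda(x):=\{z\in\Omega:F(z,y)\ge\lambda\ip{x}{y}{z}\ \ \forall y\in\Omega\}.
\end{equation}
Clearly $x\in J_\lambda(x)$ if and only if $x\in S$. We will often use that
\begin{equation}\label{basic}
z\in J_\lambda(x),\quad F(z,y)\le0\quad\Longrightarrow\quad d^2(x,z)+d^2(z,y)\le d^2(x,y).
\end{equation}

\begin{algorithm}\label{alg}
Let $\{\lambda_k\}$ be any sequence of positive numbers.
\begin{itemize}
\item[1.] Start from $x^0\in\Omega$.
\item[2.] If $x^k\in S$, stop, and put $x^j=x^k$ for $j>k$.
\item[3.] Otherwise, choose any $x^{k+1}\in J_{\lambda_k}(x^k)$.
\end{itemize}
\end{algorithm}
With this convention, $x^{k+1}\in J_{\lambda_k}(x^k)$ for all $k$. The next lemma shows that on manifolds this is exactly the iteration of \cite{CLMM,BCSS}. It involves the squared distance regularization (cf.~\cite{KK})
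\[
G_{\lambda,x}(z,y):=F(z,y)+\tfrac\lambda2\left[d^2(x,y)-d^2(x,z)\right]=F(z,y)-\lambda\ip{x}{y}{z}+\tfrac\lambda2d^2(z,y),
\]
which satisfies $\mathcal H1$--$\mathcal H3$.

\begin{lemma}\label{l:forms}
We have $J_\lambda(x)=\EP(G_{\lambda,x},\Omega)$. On a Hadamard manifold, a point $z\in\Omega$ belongs to this set if and only if
\begin{equation}\label{exp}
F(z,y)-\lambda\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle\ge0,\qquad y\in\Omega.
\end{equation}
\end{lemma}
\begin{proof}
The inclusion $J_\lambda(x)\subset\EP(G_{\lambda,x},\Omega)$ is clear. Let $z\in\EP(G_{\lambda,x},\Omega)$, $y\in\Omega$ and $y_t=(1-t)z\oplus ty$. By convexity and Lemma~\ref{l:ip}(b),
\[
tF(z,y)\ge F(z,y_t)\ge\tfrac\lambda2\left[d^2(x,z)-d^2(x,y_t)\right]\ge\lambda t\ip{x}{y}{z}-\tfrac\lambda2t^2d^2(z,y).
\]
Dividing by $t$ and letting $t\downarrow0$ gives $z\in J_\lambda(x)$. On a manifold, the gradient of $d^2(x,\cdot)$ at $z$ is $-2\exp_z^{-1}x$, so the first two inequalities give \eqref{exp}. Conversely, \eqref{exp} implies $z\in J_\lambda(x)$ by Lemma~\ref{l:ip}(c).
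\end{proof}

Regularization may destroy pseudomonotonicity, so Theorem~\ref{t:exist} cannot be applied to $G_{\lambda,x}$ on noncompact sets. Instead of prescribing $\lambda$, we prescribe the length of the step and recover $\lambda$ as a multiplier. It turns out that all the sets $J_\lambda(x)$, $\lambda>0$, lie on a single arc from $x$ to $P_S(x)$.

\begin{lemma}\label{l:path}
Let $F$ be pseudomonotone, $S\ne\emptyset$, $x\in\Omega\setminus S$ and $\bar r:=d(x,S)>0$. Put
\[
\Gamma:=\{(z,\mu):\mu>0,\ z\in J_\mu(x)\}\cup\{(P_S(x),0)\}.
\]
\begin{itemize}
\item[\rm(a)] $\Gamma$ is closed in $\Omega\times[0,\infty)$, and each set $\{\mu:(z,\mu)\in\Gamma\}$ is convex.
\item[\rm(b)] If $(z,\mu),(z',\mu')\in\Gamma$, then $d^2(z,z')\le|d^2(x,z)-d^2(x,z')|$.
\item[\rm(c)] For each $r\in(0,\bar r]$ there is $(z,\mu)\in\Gamma$ with $d(x,z)=r$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Since $S=S^*$, \eqref{basic} with $y=P_S(x)$ shows that $J_\mu(x)\subset\Omega(x,\bar r)$. Also $S\cap\Omega(x,\bar r)=\{P_S(x)\}$. Therefore
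\[
\Gamma=\{(z,\mu)\in\Omega(x,\bar r)\times[0,\infty):F(z,y)\ge\mu\ip{x}{y}{z}\ \ \forall y\in\Omega\}.
\]
These constraints are closed by $\mathcal H3$, and affine in $\mu$.

(b) If $\mu=\mu'=0$, then $z=z'$. Otherwise we may assume, after exchanging the pairs, that $\mu>0$ and $F(z,z')\le0$. This follows from pseudomonotonicity if both multipliers are positive, and from $S=S^*$ if one is zero. Now apply \eqref{basic}.

(c) For $r=\bar r$ take $(P_S(x),0)$. For $r<\bar r$, Theorem~\ref{t:exist} provides $z\in\EP(F,\Omega(x,r))$, and $z\notin S$. Define
\[
\psi(s):=\inf\{F(z,y):y\in\Omega(x,s)\},\qquad s\ge0.
\]
This function is nonincreasing, finite by (C4), and convex because $F(z,\cdot)$ and $d(x,\cdot)$ are convex. Moreover $\psi(r)=0$. Let $-\nu\le0$ be a subgradient of $\psi$ at $r$. Then
\[
F(z,y)\ge\psi(d(x,y))\ge\nu\,[r-d(x,y)]\ge\frac{\nu}{2r}\left[r^2-d^2(x,y)\right],\qquad y\in\Omega.
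\]
Since $z\notin S$, we have $\nu>0$. The choice $y=z$ then forces $d(x,z)=r$, and Lemma~\ref{l:forms} gives $z\in J_{\nu/r}(x)$.
\end{proof}

\begin{theorem}\label{t:res}
Let $\lambda>0$.
\begin{itemize}
\item[\rm(i)] If $F$ is pseudomonotone and $S\ne\emptyset$, then $J_\lambda(x)\ne\emptyset$ for every $x\in\Omega$.
\item[\rm(ii)] If $F$ is $\theta$-undermonotone with $\theta<\lambda$, then $J_\lambda(x)$ is a singleton for every $x\in M$.
\item[\rm(iii)] If $\Omega$ is locally compact and $S^*\ne\emptyset$, then $J_\lambda(x)\ne\emptyset$ for every $x\in\Omega$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) We may assume $x\notin S$. By Lemma~\ref{l:path}(b), the point $z=z(r)$ in Lemma~\ref{l:path}(c) is unique and depends continuously on $r\in(0,\bar r]$. Each set $\Lambda(r):=\{\mu:(z(r),\mu)\in\Gamma\}$ is a nonempty interval, and $0\in\Lambda(\bar r)$. Let
\[
r_*:=\inf\{r\in(0,\bar r]:\Lambda(r)\cap[0,\lambda]\ne\emptyset\}.
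\]
Choose $r_n\to r_*$ and $\mu_n\in\Lambda(r_n)\cap[0,\lambda]$ with $\mu_n\to\mu^-\le\lambda$. If $r_*=0$, then $z(r_n)\to x$ and $(x,\mu^-)\in\Gamma$, which contradicts $x\notin S$. So $r_*>0$ and $\mu^-\in\Lambda(r_*)$.

Next choose $r'_n\to r_*$ with $0<r'_n<r_*$, and $\mu'_n\in\Lambda(r'_n)$. Then $\mu'_n>\lambda$. Taking $y=x$ in \eqref{res} gives
\[
\mu'_n(r'_n)^2\le F(z(r'_n),x),
\]
and the right side is bounded above by $\mathcal H3$. Hence $\{\mu'_n\}$ has a cluster point $\mu^+\ge\lambda$, which lies in $\Lambda(r_*)$ because $\Gamma$ is closed. Thus $\lambda\in[\mu^-,\mu^+]\subset\Lambda(r_*)$, that is, $z(r_*)\in J_\lambda(x)$.

(ii) Let $\mu>\theta$, $z\in J_\mu(x)$ and $z'\in J_\mu(x')$. By \eqref{quad},
\[
\theta d^2(z,z')\ge\mu\left[\ip{x}{z'}{z}+\ip{x'}{z}{z'}\right]\ge\mu\left[d^2(z,z')-d(x,x')d(z,z')\right].
\]
Therefore
\begin{equation}\label{lip}
d(z,z')\le\frac{\mu}{\mu-\theta}\,d(x,x'),
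\end{equation}
which proves uniqueness.

We first prove existence for the parameter $\mu:=\max\{\lambda,2\theta\}$. Fix $x\in M$ and put $G=G_{\mu,x}$. The sets $H(y)=\{z\in\Omega:G(y,z)\le0\}$ are closed and convex, and they are bounded by (C4). If $b=b(\alpha)$ is a barycenter of $y_1,\dots,y_m\in\Omega$, the two inequalities in (C3) give $\sum_i\alpha_iG(b,y_i)\ge\frac\mu2\sum_i\alpha_id^2(b,y_i)$. Since $G$ is $\theta$-undermonotone,
\[
\sum_i\alpha_iG(y_i,b)\le\left(\theta-\frac\mu2\right)\sum_i\alpha_id^2(b,y_i)\le0.
\]
By Proposition~\ref{p:kkm} the sets $H(y)$ have a common point. It belongs to $J_\mu(x)$, by Lemma~\ref{l:minty} applied to $G$ and Lemma~\ref{l:forms}. So $J_\mu$ is a map from $M$ to $\Omega$.

To pass to $\lambda$, we use the classical continuation argument for resolvents of accretive operators. Put $t=\lambda/\mu$. By \eqref{conv} and \eqref{lip}, the map $z\mapsto J_\mu((1-t)z\oplus tx)$ is a contraction of $\Omega$, with constant $(\mu-\lambda)/(\mu-\theta)<1$. By symmetry and Lemma~\ref{l:ip}(b), its fixed point $z$ satisfies
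\[
F(z,y)\ge\mu\ip{(1-t)z\oplus tx}{y}{z}\ge\lambda\ip{x}{y}{z},\qquad y\in\Omega.
\]

(iii) Take $p\in S^*$ and the compact set $K=\Omega(x,d(x,p)+1)$. Theorem~\ref{t:exist} gives $z\in\EP(G_{\lambda,x},K)$. From $G_{\lambda,x}(z,p)\ge0\ge F(z,p)$ we get $d(x,z)\le d(x,p)$. So $z$ is a local, hence global, minimizer on $\Omega$ of the convex function $G_{\lambda,x}(z,\cdot)$. Lemma~\ref{l:forms} finishes the proof.
\end{proof}

Item (ii) is the affirmative answer to \cite[Problem 3.11]{KM}.

\begin{corollary}\label{c:well}
If $F$ is pseudomonotone and $S\ne\emptyset$, then Algorithm~\ref{alg} is well defined for all positive parameters. Moreover, if $x\in\Omega$, $\mu_n\downarrow0$ and $z_n\in J_{\mu_n}(x)$, then $z_n\to P_S(x)$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{t:res}(i). If $x\in S$, then $z_n=x$ by \eqref{basic}. Otherwise, every subsequence has a further subsequence along which $d(x,z_n)\in[0,\bar r]$ converges. By Lemma~\ref{l:path}, that subsequence is Cauchy and its limit $z$ satisfies $(z,0)\in\Gamma$. Hence $z=P_S(x)$.
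\end{proof}

\subsection{Convergence Analysis}

From now on $\{x^k\}$ is generated by Algorithm~\ref{alg}, and $\sigma_k:=\lambda_{k-1}d(x^{k-1},x^k)$ for $k\ge1$. We use the condition of Br\'ezis and Lions~\cite{BL},
\begin{equation}\label{steps}
\sum_{k=0}^\infty\lambda_k^{-2}=\infty,
\end{equation}
which holds in particular for bounded parameters.

\begin{proposition}\label{p:fejer}
Let $p\in S^*$. For $k\ge1$ and $y\in\Omega$,
\begin{gather}
d^2(x^k,p)+d^2(x^{k-1},x^k)\le d^2(x^{k-1},p),\label{fejer}\\
F(x^k,y)\ge-\sigma_kd(x^k,y).\label{resid}
\end{gather}
In particular $\{x^k\}$ is bounded. Under \eqref{steps}, $\liminf_k\sigma_k=0$. If $\sigma_{k_n}\to0$ and $x^{k_n}\to x$, then $x\in S$.
\end{proposition}
\begin{proof}
Inequality \eqref{fejer} is \eqref{basic}, and \eqref{resid} follows from \eqref{res} and Lemma~\ref{l:ip}(a). Summing \eqref{fejer} gives $\sum_k\lambda_{k-1}^{-2}\sigma_k^2<\infty$, so \eqref{steps} forces $\liminf_k\sigma_k=0$. The last claim follows from \eqref{resid} and $\mathcal H3$.
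\end{proof}

The next lemma gives the Fej\'er inequality at points that need not be solutions.

\begin{lemma}\label{l:step}
Let $F$ be pseudomonotone, $j\ge1$, $v\in\Omega$, $t\in[0,1)$ and $u=(1-t)v\oplus tx^j$. If $F(u,x^j)\ge0$, then $d(x^j,v)\le d(x^{j-1},v)$.
\end{lemma}
\begin{proof}
We have $F(x^j,u)\le0$. So \eqref{res} and Lemma~\ref{l:ip}(b) give
\[
0\ge\ip{x^{j-1}}{u}{x^j}\ge(1-t)\ip{x^{j-1}}{v}{x^j}.
\]
Hence $d^2(x^{j-1},x^j)+d^2(x^j,v)\le d^2(x^{j-1},v)$.
\end{proof}

When $\Omega$ is not locally compact we use the following condition, which is in the spirit of Spingarn's submonotonicity~\cite{Sp}.

\begin{assumption}\label{a:sub}
For each bounded set $B\subset\Omega$ there is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$, with $\omega(t)/t\to0$ as $t\downarrow0$, such that
\[
F(x,y)+F(y,x)\le\omega(d(x,y)),\qquad x,y\in B.
\]
\end{assumption}

Every $\theta$-undermonotone bifunction satisfies it, with $\omega(t)=\theta t^2$, and no relation between $\theta$ and $\lambda_k$ is imposed. In a Hilbert space it also holds for $F(x,y)=\langle V(x),y-x\rangle$ whenever $V$ is uniformly continuous on bounded sets.

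We can now prove the main theorem.

\begin{theorem}\label{t:main}
Let $F$ be pseudomonotone with $S\ne\emptyset$, and let \eqref{steps} hold. Then Algorithm~\ref{alg} is well defined, and every sequence $\{x^k\}$ that it generates has the following properties.
\begin{itemize}
\item[\rm(i)] If $\Omega$ is locally compact, in particular if $M$ is a finite dimensional Hadamard manifold, then $\{x^k\}$ converges to a point of $S$.
\item[\rm(ii)] If Assumption~\ref{a:sub} holds, then the asymptotic center $c$ of $\{x^k\}$ belongs to $S$. The circumcenters $c_k$ and the projections $P_S(x^k)$ converge to $c$ in the metric. In particular, if $\{x^k\}$ converges weakly, its limit is a solution.
\end{itemize}
\end{theorem}
\begin{proof}
The algorithm is well defined by Corollary~\ref{c:well}, and Proposition~\ref{p:fejer} applies because $S=S^*$.

(i) Take a subsequence along which $\sigma_k\to0$. By compactness it has a cluster point $x$, and $x\in S$. By \eqref{fejer}, $d(x^k,x)$ is nonincreasing, so $x^k\to x$.

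(ii) Suppose that $c\notin S$. We will show that $\{x^k\}$ then converges in the metric. Its limit must be $c$, and it lies in $S$ by Proposition~\ref{p:fejer}, which is a contradiction.

By Theorem~\ref{t:res}(i) we can fix $z\in J_1(c)$. Since $c\notin S$, we have $r:=d(c,z)>0$. Choose $N\ge1$ with
\[
d^2(x^j,c)\le\varphi(c)+r^2/2,\qquad j\ge N.
\]

\emph{Step 1: the position of the iterates as seen from $z$.} Let $j\ge N$. If $F(z,x^j)\le0$, then \eqref{basic} gives
\begin{equation}\label{alt1}
d^2(x^j,z)\le d^2(x^j,c)-r^2\le\varphi(c)-r^2/2.
\end{equation}
If $F(z,x^j)>0$, then Lemma~\ref{l:step} with $t=0$ gives
\begin{equation}\label{alt2}
d(x^j,z)\le d(x^{j-1},z).
\end{equation}
Suppose that the first case occurs for some $j_0\ge N$. By induction, using \eqref{alt1} or \eqref{alt2} at each index, $d^2(x^j,z)\le\varphi(c)-r^2/2$ for all $j\ge j_0$. Then $\varphi(z)<\varphi(c)$, which is impossible. So \eqref{alt2} holds for all $j\ge N$, and $\ell_j:=d(x^j,z)$, $j\ge N$, decreases to a limit $\ell$ with $\ell^2=\varphi(z)\ge\varphi(c)$. It follows that
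\[
2\ip{c}{x^j}{z}=r^2+\ell_j^2-d^2(x^j,c)\ge r^2/2,\qquad j\ge N.
\]
Put $y_j(t):=(1-t)z\oplus tx^j$. By Lemma~\ref{l:ip}(b),
\begin{equation}\label{cone}
\ip{c}{y_j(t)}{z}\ge tr^2/4,\qquad j\ge N,\ t\in[0,1].
\end{equation}

Let $D:=1+\sup_j\ell_j$ and $B:=\Omega(z,D)$, and let $\omega$ be given by Assumption~\ref{a:sub} for $B$. The set $I:=\{i\ge N:\sigma_i\le1\}$ is infinite, and \eqref{resid} yields
\begin{equation}\label{upper}
F(y,x^i)\le\omega(2D)-F(x^i,y)\le\omega(2D)+2D=:C,\qquad y\in B,\ i\in I.
\end{equation}
Define
\[
T:=\sup\{t\in[0,1]:\{y_j(t)\}_j\text{ is a Cauchy sequence}\}.
\]
This set contains $0$. Since $d(y_j(t),y_j(T))\le D|T-t|$ for all $j$, the sequence $\{y_j(T)\}$ is itself Cauchy. As $y_j(1)=x^j$, it suffices to prove $T=1$. Assume $T<1$.

\emph{Step 2: construction of Fej\'er points beyond $T$.} We claim that there are $s\in(T,1)$ and, for all large $i\in I$, points $v_i\in\Omega$ such that
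\begin{equation}\label{claim}
e_i:=d(v_i,y_i(s))\to0,\qquad d(x^j,v_i)\le d(x^{j-1},v_i)\quad\text{for all }j>i.
\end{equation}

\emph{Case $T=0$.} Fix $t\in(0,1)$ so small that $\omega(2tD)\le\delta:=tr^2/16$. Then fix $s\in(0,t)$ with
\[
sD\le tr/8,\qquad sC<(1-s)\delta.
\]
For $i\in I$ take $v_i=y_i(s)$. Given $j>i$, let $u=(1-t)v_i\oplus tx^j\in B$. By \eqref{conv}, $d(u,y_j(t))\le d(v_i,z)\le sD$. Hence $d(u,z)\le2tD$ and, by \eqref{cone} and Lemma~\ref{l:ip}(a),
\[
F(z,u)\ge\ip{c}{u}{z}\ge tr^2/4-rsD\ge2\delta.
\]
Assumption~\ref{a:sub} gives $F(u,z)\le\omega(2tD)-2\delta\le-\delta$. By convexity and \eqref{upper},
\[
F(u,v_i)\le(1-s)F(u,z)+sF(u,x^i)\le-(1-s)\delta+sC<0.
\]
Since $0=F(u,u)\le(1-t)F(u,v_i)+tF(u,x^j)$, we get $F(u,x^j)>0$. Lemma~\ref{l:step} now gives \eqref{claim}.

\emph{Case $0<T<1$.} Let $w:=\lim_jy_j(T)$. By \eqref{cone}, $F(z,w)\ge\ip{c}{w}{z}\ge Tr^2/4>0$, so $F(w,z)<0$. By $\mathcal H3$ there are $\delta>0$ and $\eta\in(0,1)$ with
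\[
F(v,z)\le-\delta,\qquad v\in\Omega(w,\eta).
\]
Note that $\Omega(w,\eta)\subset B$. Fix $\varepsilon\in(0,1)$ with
\[
\varepsilon D<\eta/2,\qquad\varepsilon C<(1-\varepsilon)(1-T)\delta,
\]
and put $s:=T+\varepsilon(1-T)$. For $j\ge i$ define
\[
u_{ij}:=(1-\varepsilon)y_j(T)\oplus\varepsilon x^i,\qquad\eta_i:=\sup_{j\ge i}d(y_j(T),y_i(T)),\qquad K_i:=\Omega(y_i(s),\eta_i).
\]
Then $\eta_i\to0$ and $u_{ii}=y_i(s)$. By \eqref{conv}, $u_{ij}\in K_i$ for all $j\ge i$. Also $d(y_i(s),w)\le\varepsilon D+d(y_i(T),w)$, so $K_i\subset\Omega(w,\eta)$ for large $i$.

For such $i\in I$, use Theorem~\ref{t:exist} to choose $v_i\in\EP(F,K_i)$. Then $e_i\le\eta_i\to0$. For every $j\ge i$, convexity and \eqref{upper} give
\begin{align*}
0\le F(v_i,u_{ij})&\le(1-\varepsilon)\left[(1-T)F(v_i,z)+TF(v_i,x^j)\right]+\varepsilon F(v_i,x^i)\\
&\le(1-\varepsilon)TF(v_i,x^j)-(1-\varepsilon)(1-T)\delta+\varepsilon C.
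\end{align*}
Hence $F(v_i,x^j)>0$, and Lemma~\ref{l:step} with $t=0$ gives \eqref{claim}.

\emph{Step 3: the geodesics converge beyond $T$.} Let $i\in I$ be large and $j\ge i$. By \eqref{claim},
\[
d(v_i,z)\le s\ell_i+e_i,\qquad d(v_i,x^j)\le d(v_i,x^i)\le(1-s)\ell_i+e_i.
\]
Since $d(z,x^j)\ge\ell$, inequality \eqref{cat} yields
\[
\sup_{j\ge i}d^2(v_i,y_j(s))\le(1-s)(s\ell_i+e_i)^2+s\big((1-s)\ell_i+e_i\big)^2-s(1-s)\ell^2.
\]
As $i\to\infty$ in $I$, the right side tends to $\left[(1-s)s^2+s(1-s)^2-s(1-s)\right]\ell^2=0$. So $\{y_j(s)\}$ is Cauchy, although $s>T$. Therefore $T=1$ and $\{x^k\}$ converges, which gives the contradiction announced above. We conclude that $c\in S$.

Finally, $c_k\to c$ by \eqref{circum}. Put $p_k=P_S(x^k)$. By \eqref{fejer} and $c\in S$,
\[
\varphi(p_k)\le d^2(x^k,p_k)\le d^2(x^k,c)\longrightarrow\varphi(c),
\]
so $p_k\to c$ by \eqref{growth}.
\end{proof}

\begin{remark}$\;$
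\begin{itemize}
\item[i)] For pseudomonotone $F$, the coercivity condition \cite[Assumption 3.2]{BCSS} is equivalent to $S\ne\emptyset$; see \cite[Theorem 2.5]{KM}. Thus Theorem~\ref{t:main}(i) contains \cite[Theorem 4.2]{BCSS}.
\item[ii)] In Theorem~\ref{t:main}(i), pseudomonotonicity can be weakened to $S=S^*\ne\emptyset$, a condition considered in~\cite{IS}. The iterates then exist by Theorem~\ref{t:res}(iii), and the proof is unchanged.
\item[iii)] Condition \eqref{steps} cannot be weakened in Theorem~\ref{t:main}(i), as a classical example shows. Let $A$ be the rotation of $\Omega=\mathbb R^2$ by a right angle, and $F(x,y)=\langle Ax,y\rangle$. Then $S=\{0\}$ and $\|x^{k+1}\|^2=\|x^k\|^2/(1+\lambda_k^{-2})$. For $x^0\ne0$, the iterates tend to $0$ exactly when \eqref{steps} holds.
\end{itemize}
\end{remark}

The following example shows that Theorem~\ref{t:main}(ii) cannot be strengthened to weak convergence to a solution, even along a subsequence. We slow down a rotation by a positive factor that tends to zero along a noncompact orbit.

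\begin{example}\label{ex:main}
Let $M=\mathbb C\times L^2([0,1];\mathbb C)$, viewed as a real Hilbert space, and let $\Omega$ be the closed ball of radius $2$ about $0$. The operator $A(\zeta,f):=(-\mathrm i\zeta,\ s\mapsto-\mathrm isf(s))$ is skew-adjoint and injective, with $\|A\|=1$. Put
\[
t_k:=\frac1{k+36},\qquad x^0:=(1,1),\qquad x^{k+1}:=(\mathrm{Id}+t_kA)^{-1}x^k.
\]
Then $x^k=(f_k(1),f_k)$ with $f_k(s)=\prod_{l<k}(1-\mathrm it_ls)^{-1}$. Since $\sum t_l^2\le1$, we have $e^{-1/2}\le|f_k|\le1$. In particular $x^k\in\Omega$.

For $k<j$ let $\tau=\tau_{kj}:=\sum_{l=k}^{j-1}t_l$. An argument of $f_j(s)/f_k(s)$ is $\Phi(s)=\sum_{l=k}^{j-1}\arctan(t_ls)$. We have $\Phi(0)=0$ and $\tau/2\le\Phi'\le\tau$ on $[0,1]$. Also $|f_j-f_k|\ge e^{-1/2}|\sin\Phi|$. Hence
\[
\|x^j-x^k\|^2\ge\frac1e\int_0^1\sin^2\Phi(s)\,ds\ge\frac1{e\tau}\int_0^{\tau/2}\sin^2u\,du=\frac1{4e}\left(1-\frac{\sin\tau}{\tau}\right).
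\]
Since $1-(\sin\tau)/\tau\ge\frac17\min\{1,\tau^2\}$ and $28e<81$,
\begin{equation}\label{sep}
\|x^j-x^k\|\ge\tfrac19\min\{1,\tau_{kj}\}.
\end{equation}
As $\tau_{kj}\to\infty$ when $j\to\infty$, the sequence $\{x^k\}$ has no norm convergent subsequence. So the $\frac14$-Lipschitz function
\[
g(x):=\inf_{k\ge0}\left\{t_k+\tfrac14\|x-x^{k+1}\|\right\}
\]
is strictly positive. For $j>k$, the bounds $t_l-t_{l+1}\le t_{l+1}/36$ and $t_k\le1/36$, together with \eqref{sep}, give
\[
t_k-t_j\le\tfrac1{36}\min\{1,\tau_{k+1,j+1}\}\le\tfrac14\|x^{j+1}-x^{k+1}\|.
\]
For $j<k$ we have $t_j>t_k$. Therefore $g(x^{k+1})=t_k$.

Define $F(x,y):=g(x)\langle Ax,y-x\rangle=g(x)\langle Ax,y\rangle$. It satisfies $\mathcal H1$--$\mathcal H3$. It is pseudomonotone because $g>0$ and $A$ is skew-adjoint, and $S=\{0\}$ because $A$ is injective. It is $\frac12$-undermonotone, since
\[
F(x,y)+F(y,x)=[g(x)-g(y)]\langle Ax,y-x\rangle\le\tfrac12\|x-y\|^2.
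\]
Finally, $F(x^{k+1},y)=\langle x^k-x^{k+1},y-x^{k+1}\rangle$ for all $y\in\Omega$. So $\{x^k\}$ is the unique sequence generated from $x^0$ by Algorithm~\ref{alg} with $\lambda_k=1$.

The first coordinate of $x^k$ has modulus at least $e^{-1/2}$, so no weak cluster point of $\{x^k\}$ is a solution. Its argument $\sum_{l<k}\arctan t_l$ tends to infinity by increments tending to zero, so $\{x^k\}$ does not converge weakly. Nevertheless, by Theorem~\ref{t:main}(ii), the asymptotic center is the solution $0$.
\end{example}

\subsection{Finite Termination}

Under the conditioning hypothesis of Moudafi~\cite{M}, the estimate used in \cite[Theorem 4.3]{BCSS} combines with \eqref{fejer} to bound the number of steps. Convergence of $\{x^k\}$ does not have to be assumed.

\begin{corollary}
Let $F$ be pseudomonotone with $S\ne\emptyset$. Suppose that, for some $\tau>0$ and $\rho\in(0,1]$,
\[
-F(x,P_S(x))\ge\tau\,d(x,S)^\rho,\qquad x\in\Omega.
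\]
If $x^n\notin S$, then $\sum_{k<n}\lambda_k^{-2}\le\tau^{-2}d(x^0,S)^{4-2\rho}$. In particular, under \eqref{steps}, Algorithm~\ref{alg} stops after finitely many steps.
\end{corollary}
\begin{proof}
Put $D=d(x^0,S)$. For $1\le k\le n$ we have $0<d(x^k,S)\le D$. By \eqref{resid}, $\tau d(x^k,S)^\rho\le\sigma_kd(x^k,S)$, so $\tau\le\sigma_kD^{1-\rho}$. Thus $\lambda_{k-1}^{-2}\le\tau^{-2}D^{2-2\rho}d^2(x^{k-1},x^k)$. Sum over $k$, using $\sum_kd^2(x^{k-1},x^k)\le D^2$, which follows from \eqref{fejer}.
\end{proof}

\section{Stationary Traps on a Hadamard Space}

In the behavioral model of \cite[Section 5]{BCSS}, $-F(z,y)$ is an agent's advantage in changing from $z$ to $y$, and $\lambda$ is the weight given to resistance to change. The points of $J_\lambda(x)$ are the weak stationary traps associated with the past action $x$.

For a solvable pseudomonotone problem, Theorem~\ref{t:res}(i) says that such traps exist for every positive weight, however small. By Lemma~\ref{l:path} and Corollary~\ref{c:well}, they lie on one arc and approach the equilibrium nearest to $x$ as the weight vanishes. Under \eqref{steps}, an agent who moves from trap to trap in a locally compact space of actions approaches an equilibrium. With infinitely many activities the agent may circle forever, as in Example~\ref{ex:main}. Even then, under Assumption~\ref{a:sub}, the center of the motion is an equilibrium.

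\section{Conclusions}

The convergence theorem of~\cite{BCSS} holds without zero curvature, undermonotonicity or bounded parameters. On an arbitrary Hadamard space, pseudomonotonicity and solvability suffice for the iterates to exist. Weak convergence may fail there, but under \eqref{steps} and Assumption~\ref{a:sub} the iterates still determine a solution, namely their asymptotic center. We do not know whether Assumption~\ref{a:sub} can be dropped. In the proof it is used only for \eqref{upper} and in the case $T=0$.

\end{document}
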